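# Wild Bootstrapping Rank-Based Procedures in High Dimensions: A Sharp Threshold for Nonparametric Split-Plot Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Split-plot experiments often record more measurements per subject than there are subjects. Umlauft et al. (2017) proved consistency of a wild bootstrap for rank-based relative effects when the numbers $a$ of groups, $d$ of repeated measures and $q$ of hypotheses are fixed and the group sizes grow proportionally. Here, finite-sample error bounds for that bootstrap are derived for all $a,d,q$ and all group sizes. They are logarithmic in $q$ and allow hypotheses of any rank.

Let $n$ be the smallest group size. Under a lower bound on the total variance, the bootstrapped ANOVA-type test is asymptotically exact whenever $d=o(n^2)$, with any number of groups, any ties and any dependence within subjects. This range is sharp. For fixed $a$, the minimax error for estimating the null distribution, measured by smooth test functions, is of order $\min\{1,(d/n^2)^{1/4}\}$, and the wild bootstrap attains it. For one group and $d/n^2\to\infty$, the asymptotic size of the test is at least $1/e$ at every nominal level.

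**Keywords:** High-Dimensional Data, Minimax Rates, Multiple Comparisons, Rank Statistics, Wild Bootstrap

## 1 Introduction

Diaries, wearable sensors and laboratory panels produce hundreds of measurements on each of a few dozen subjects. The outcomes are often skewed or ordinal, so treatments are naturally compared through nonparametric relative effects (Brunner et al., 2017). Global questions are then answered by an ANOVA-type statistic (ATS), and detailed questions by a multiple contrast testing procedure (MCTP) with simultaneous confidence intervals (SCIs).

Umlauft et al. (2017) calibrate both by a Rademacher wild bootstrap. Their main result, Theorem 3.1, is a conditional central limit theorem for a fixed design with proportionally growing groups, and it gives no rate. Later resampling results for relative effects cover multivariate outcomes (Dobler et al., 2020) and missing values (Dobler et al., 2026), again in fixed dimension. For growing dimension, Wang & Akritas (2010) and Kong & Harrar (2020) obtain normal limits for quadratic forms in ranks under mixing conditions. Such conditions exclude, for example, a random subject effect shared by all measurements.

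More is known for means, where the idea of subtracting an estimated trace from a squared norm goes back to Bai & Saranadasa (1996). Sattler & Pauly (2018) treat large split-plot designs with normal data. Wang & Xu (2022) give a two-sample randomization test for arbitrary covariance matrices, under a uniform fourth-moment condition on all nonnegative quadratic forms of an observation. They also show, by a variance calculation, that centring can spoil the wild bootstrap for means when $d$ is of order $n^2$. Thus the scale $n^2$ was already known as a possible obstacle to that method.

General results on U-statistics are also relevant. Huang et al. (2023) prove dimension-free approximations of scalar U-statistics by Gaussian quadratic forms. Chakraborty & Das (2026) study norms of vector-valued U-statistics, with dimension-dependent rates under coordinatewise moment conditions. Cai & Hu (2026) bootstrap maxima of many degenerate U-statistics with given kernels. Their Kolmogorov bounds need spectral conditions in order to be logarithmic in $q$. Their bootstrap bound involves the Hilbert–Schmidt error of a sample covariance matrix, which for $d$ uncorrelated standardized coordinates is small only if $d=o(n)$. For maxima of scalar nondegenerate U-statistics, see Chen (2018) and the preprints arXiv:2612.09435 and arXiv:2612.20356.

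The present work determines how large a design the rank-based wild bootstrap can handle without mixing, spectral or kurtosis conditions. The main step concerns the error caused by ranking. Bounding its contribution to the numerator of the ATS directly would require $d=o(n)$. We show that its leading part cancels against the error of the plug-in covariance estimator. This yields the range $d=o(n^2)$, and a matching lower bound shows that no estimator of the null distribution reaches further.

We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|_{\rm op}$ for the spectral norm and $\|\xi\|_m=(E|\xi|^m)^{1/m}$. The centring matrix is $P_d=I_d-\mathbf 1_d\mathbf 1_d'/d$, and projections are orthogonal. Inequalities between vectors are componentwise. The letter $K$ denotes absolute constants that may change from line to line.

Section 2 sets up the model. Section 3 states the bootstrap theorem and its consequences, Section 4 shows their optimality, and Section 5 discusses limitations. The Appendix contains the proofs.

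## 2 Statistical Model and Asymptotics

We observe independent vectors
$$X_{ik}=(X_{i1k},\dots,X_{idk})'\sim \mathbb P_i,\qquad i=1,\dots,a;\quad k=1,\dots,n_i,$$
with arbitrary laws $\mathbb P_i$. Put $N=\sum_i n_i$ and $n=\min_i n_i\ge2$. Let $c(u)=0,\frac12,1$ for $u<0$, $u=0$, $u>0$, respectively. The normalized distribution functions, their mean and the relative effects are
$$F_{ij}(x)=E\,c(x-X_{ij1}),\qquad G=\frac1{ad}\sum_{i,j}F_{ij},\qquad p_{ij}=E\,G(X_{ij1}).$$
In asymptotic statements, the whole model may change along the sequence.

### 2.1 Hypotheses

With $p=(p_{11},\dots,p_{ad})'$, we consider the family
$$H_\ell:C_\ell p=0,\qquad \ell=1,\dots,q,$$
where each $C_\ell$ is a matrix with $ad$ columns. The case $q=1$ is the global testing problem. If each $C_\ell$ has one row, we obtain the multiple contrast problem.

### 2.2 Estimation

Let $\widehat F_{ij}(x)=n_i^{-1}\sum_kc(x-X_{ijk})$, let $\widehat G$ be the mean of these functions, and put $\widehat p_{ij}=n_i^{-1}\sum_k\widehat G(X_{ijk})$. The score $\psi_i(x)\in\mathbb R^{ad}$ of an observation $x$ from group $i$ has components
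$$\psi_i(x)_{rs}=1\{r=i\}\,G(x_s)-\frac1{ad}\sum_{j=1}^dF_{rs}(x_j).$$
Define $\widehat\psi_i$ in the same way from $\widehat G$ and $\widehat F_{rs}$, and set
$$Y_{ik}=\frac{\psi_i(X_{ik})-E\psi_i(X_{ik})}{n_i},\qquad 
\widehat Y_{ik}=\frac1{n_i}\Big(\widehat\psi_i(X_{ik})-\frac1{n_i}\sum_{k'}\widehat\psi_i(X_{ik'})\Big).$$

### 2.3 The covariance matrix and the error parameter

The linear part of $\widehat p-p$ has covariance matrix $V=\sum_{i,k}\operatorname{Cov}(Y_{ik})$. For an array $u=(u_{ik})$ with group means $\bar u_i$, let
$$\mathcal V(u)=\sum_i\frac{n_i}{n_i-1}\sum_k(u_{ik}-\bar u_i)(u_{ik}-\bar u_i)'.$$
The usual estimator of $V$ is $\widehat V=\mathcal V(\widehat Y)$. In the notation of Umlauft et al. (2017), $V_N=NV$ and $\widehat V_N=N\widehat V$.

Split a hypothesis matrix into blocks $C=(C^{(1)},\dots,C^{(a)})$ of $d$ columns each, and put
$$\tau=\operatorname{tr}(CVC'),\qquad \sigma=|CVC'|,\qquad f=\frac{\tau^2}{\sigma^2},\qquad b=\max_i\max_{u\in[-1,1]^d}|C^{(i)}u|.$$
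We assume $\tau>0$. The number $f$ is Box's degree of freedom. Our bounds are expressed through
$$\delta(C)=\frac1n+\frac{b^2}{n^2\sigma}+\frac{b^2\tau}{n^3\sigma^2},\tag{2.1}$$
which does not change when $C$ is rescaled.

## 3 Test Statistics

### 3.1 The Wild Bootstrap

Let $\varepsilon_{ik}$ be independent Rademacher variables, independent of the data, and write $P^*$ and $E^*$ for probability and expectation given the data. The bootstrap vector of Umlauft et al. (2017) can be written as
$$\widehat p^{\,\varepsilon}=\sum_{i,k}\varepsilon_{ik}\widehat Y_{ik}.$$
For the bootstrap covariance estimator, which they describe in words, we take $\widehat V^\varepsilon=\mathcal V\big((\varepsilon_{ik}\widehat Y_{ik})\big)$. With $Z\sim N(0,V)$, define
$$Q=\frac{|C(\widehat p-p)|^2}{\operatorname{tr}(C\widehat VC')},\qquad 
Q^\varepsilon=\frac{|C\widehat p^{\,\varepsilon}|^2}{\operatorname{tr}(C\widehat V^\varepsilon C')},\qquad 
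Q^0=\frac{|CZ|^2}{\tau}.$$
Ratios with denominator zero are set to zero. Under $Cp=0$, the statistic $Q$ is the ATS if $C$ is a projection, and the squared contrast statistic if $C$ has one row.

Since $Q^0$ has mean $1$ and variance $2/f$, we compare the laws on the scale
$$T=\sqrt f\,(Q-1),\qquad T^\varepsilon=\sqrt f\,(Q^\varepsilon-1),\qquad T^0=\sqrt f\,(Q^0-1).$$
As in Wang & Xu (2022), the test functions form the class $\mathcal G$ of all $g\in C^3(\mathbb R)$ with $|g|,|g'|,|g''|,|g'''|\le1$. For a family $C_1,\dots,C_q$, the statistics are collected in vectors $\mathbf Q,\mathbf Q^\varepsilon,\mathbf Q^0$, formed with common multipliers and a common $Z$.

**Theorem 3.1.** *There is an absolute constant $K$ such that the following holds in every design, whether or not the hypotheses are true.*

*(a) For every $C$ and every $g\in\mathcal G$,*
$$|Eg(T)-Eg(T^0)|+E\big|E^*g(T^\varepsilon)-Eg(T^0)\big|\le K\sqrt{\delta(C)}.$$

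*(b) If $\delta=\max_\ell\delta(C_\ell)\le1$, then for every $x\in\mathbb R^q$,*
$$|P(\mathbf Q\le x)-P(\mathbf Q^0\le x)|+E\big|P^*(\mathbf Q^\varepsilon\le x)-P(\mathbf Q^0\le x)\big|\le K\delta^{1/34}\log\frac{2q}\delta.$$

For fixed designs, this implies the main theorem of Umlauft et al. (2017) without their condition $N/n_i\to\kappa_i\in(0,\infty)$.

**Corollary 3.2.** *If $a$ and $d$ are fixed, $n\to\infty$ and $nV\to V_\infty$, then the conditional law of $\sqrt n\,\widehat p^{\,\varepsilon}$ converges weakly to $N(0,V_\infty)$ in probability.*

### 3.2 Global Testing Procedure

Let $C=M$ be a projection, and suppose that for some $\nu>0$
$$\operatorname{tr}(MV)\ge\frac\nu n\max\{\operatorname{rank}M,\ d\}.\tag{3.1}$$
For time effects and interactions, the rank is at least $d-1$. Condition (3.1) then only keeps the *average* eigenvalue of $nV$ on the range of $M$ away from zero. Since $b^2\le d$ and $\sigma^2\ge\tau^2/\operatorname{rank}M$, it implies
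$$\delta(M)\le\frac1n+\frac{\sqrt d}{\nu n}+\frac d{\nu n^2}.\tag{3.2}$$
For fixed $\alpha\in(0,1)$, let $c^\varepsilon(\alpha)$ be the conditional $(1-\alpha)$-quantile of $Q^\varepsilon$.

**Corollary 3.3.** *Suppose that (3.1) holds with fixed $\nu$ and that $d/n^2\to0$. The number of groups may behave arbitrarily. Then*
$$\sup_x|P^*(Q^\varepsilon\le x)-P(Q\le x)|\to0\quad\text{in probability},$$
*and the test that rejects $Mp=0$ when the ATS exceeds $c^\varepsilon(\alpha)$ has null rejection probability tending to $\alpha$.*

### 3.3 Multiple Contrast Testing Procedure

For a family of hypotheses, let $c^\varepsilon(\alpha)$ be the conditional $(1-\alpha)$-quantile of $\max_\ell Q^\varepsilon_\ell$.

**Corollary 3.4.** *If $\max_\ell\delta(C_\ell)\,\log^{34}(2q)\to0$, then*
$$\sup_x\big|P^*(\max_\ell Q_\ell^\varepsilon\le x)-P(\max_\ell Q_\ell\le x)\big|\to0\quad\text{in probability},$$
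*and*
$$P\big(|C_\ell(\widehat p-p)|^2\le c^\varepsilon(\alpha)\operatorname{tr}(C_\ell\widehat VC_\ell')\ \text{ for all }\ell\big)\to1-\alpha.$$
*The compatible tests therefore control the familywise error rate asymptotically in the strong sense.*

For single contrasts with $c_\ell'Vc_\ell\ge\nu\big(\sum_{i,j}|c_{\ell ij}|\big)^2/n$, we have $\delta\le(1+2/\nu)/n$. The wild bootstrap SCIs are then valid for $\log(2q)=o(n^{1/34})$, with no restriction on $a$ or $d$. The same family may also contain hypotheses of high rank, such as comparisons of whole time profiles.

## 4 Optimality of the Dimension Condition

Let $n_1=\dots=n_a=n$, $d\ge3$ and $M=M_A\otimes P_d$, where $M_A\ne0$ is a projection. This covers the hypotheses of no time effect and of no interaction. Let $\mathcal P$ be the set of all models with $Mp=0$ that satisfy (3.1) with $\nu=1/32$.

An estimator of the null distribution is any probability measure $\widehat L$ on $\mathbb R$ computed from the data. Examples are Box-type approximations and all bootstrap and permutation distributions. Its risk is
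$$\mathcal R(\widehat L)=\sup_{\mathcal P}\ \sup_{g\in\mathcal G}\ E\Big|\int g\big(\sqrt f(x-1)\big)\,\widehat L(dx)-Eg(T)\Big|.$$
Write $L^\varepsilon$ for the conditional law of $Q^\varepsilon$.

**Theorem 4.1.** *Fix $a$.*

*(a) There are constants $c_a>0$ and $n_0$, depending only on $a$, such that for all $n\ge n_0$ and $d\ge3$,*
$$c_a\min\{1,(d/n^2)^{1/4}\}\le\inf_{\widehat L}\mathcal R(\widehat L)\le\mathcal R(L^\varepsilon)\le K\min\{1,(d/n^2)^{1/4}\}.$$

*(b) If $n\to\infty$ and $\liminf d/n^2>0$, then*
$$\liminf\ \inf_{\widehat L}\ \sup_{\mathcal P}\ E\sup_x\big|\widehat L((-\infty,x])-P(Q\le x)\big|>0.$$

*(c) If $a=1$, $n\to\infty$ and $d/n^2\to\infty$, then for every $\alpha\in(0,1)$,*
$$\liminf\ \sup_{\mathcal P}P\big(Q>c^\varepsilon(\alpha)\big)\ge1/e.$$

The unfavourable models contain a rare subpopulation with a common time profile, in the spirit of Bahadur & Savage (1956). In the proof of (a) and (b), a subpopulation of frequency $d^{-1/2}$ already changes the null distribution. Once $d$ is of order $n^2$, the expected number of its members in the sample is bounded.

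## 5 Discussion and Conclusion

The rank-based wild bootstrap remains valid far beyond the fixed designs for which it was introduced. Under the variance condition (3.1), it calibrates the ATS throughout the range $d=o(n^2)$. For a fixed number of groups, both this range and the rate for smooth test functions are optimal among all estimators of the null distribution.

Three limitations remain. First, the exponent $1/34$ in Theorem 3.1(b) is not claimed to be sharp. For maxima of scalar one- or two-sample U-statistics, the works cited in Section 1 allow faster growth of $q$. Second, the lower bounds concern fixed $a$, and a modified procedure might tolerate larger $d$ when there are many groups. Third, Theorem 4.1 does not exclude tests that hold their level beyond the threshold without estimating the null distribution of the ATS.

## Appendix A: Technical Details

From now on, subjects carry a single index $j,k\in\{1,\dots,N\}$. Subject $k$ belongs to group $i(k)$, and $w_k=1/n_{i(k)}$. We use four known inequalities, with $m\ge2$.

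**(P)** (Pinelis, 1994, Theorem 4.1.) Martingale differences $\xi_k$ in a Euclidean space satisfy
$$\Big\|\sum_k\xi_k\Big\|_m\le K\sqrt m\,\Big\|\Big(\sum_kE_{k-1}|\xi_k|^2\Big)^{1/2}\Big\|_m+Km\big\|\max_k|\xi_k|\big\|_m,$$
where $E_{k-1}$ conditions on the past. By Minkowski's inequality, the right side is at most $Km(\sum_k\|\xi_k\|_m^2)^{1/2}$.

**(H)** (Hypercontractivity; O'Donnell, 2014, Chapters 9 and 11.) A polynomial $\xi$ of degree at most two in independent Rademacher or Gaussian variables satisfies $\|\xi\|_m\le m\|\xi\|_2$. A centred Gaussian vector satisfies $\|\xi\|_m\le\sqrt m\,\|\xi\|_2$.

**(LM)** (Laurent & Massart, 2000, Lemma 1.) Let $z_j$ be independent standard normal and $v_j\ge0$. The sum $\sum_jv_j(z_j^2-1)$ exceeds $2|v|\sqrt m+2m\max_jv_j$ with probability at most $e^{-m}$. It is below $-2|v|\sqrt m$ with probability at most $e^{-m}$.

**(CW)** (Carbery & Wright, 2001.) A nonzero Gaussian polynomial $\xi$ of degree at most two satisfies $P(|\xi|\le t\|\xi\|_2)\le K\sqrt t$.

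### A.1 Moments of quadratic sums

**Lemma A.1.** *Let $m\ge4$ and $m^4\delta\le1$. Let $y_k$ be centred vectors with $|y_k|^2\le16\delta$ and covariance matrices $W_k$, whose sum $W$ satisfies $|W|=1$. Let $u_k,u_k^\star$, $k\le N$, be independent, each distributed as some mixture of the law of $y_k$ and $N(0,W_k)$. For fixed vectors with $|v_{kj}|\le1$, put $\xi_k(x)=\sum_{j\ne k}\langle x,u_j\rangle v_{kj}$. Then, with an absolute constant $K_1$,*

1. $\sum_kE|\xi_k(u_k^\star)|^m\le(K_1m)^m\delta^{m/2-1}$, *and the same holds for* $\xi_k(u_k)$;
2. $\big\|\big(\sum_kE[\,|\xi_k(u_k^\star)|^2\mid u]\big)^{1/2}\big\|_m\le K\sqrt m$;
3. $\big\|\sum_k\xi_k(u_k)\big\|_m\le Km$.

*Proof.* Put $\mu=m^{m/2}(16\delta)^{m/2-1}$. Since $m/2-1\ge m/4$, we have $m^{m/2}\mu\le4^m$. For every matrix $A$,
$$E\big[|u_k|^{m-2}|Au_k|^2\big]\le\mu\operatorname{tr}(AW_kA'),\tag{A.1}$$
and likewise for $u_k^\star$. For the bounded component this is immediate. For the Gaussian component it follows from Hölder's inequality, (H) and $\operatorname{tr}W_k\le16\delta$.

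Using $\|W\|_{\rm op}\le1$ and applying (A.1) once and twice, respectively, gives
$$\sum_kE|W^{1/2}u_k^\star|^m\le\mu,\qquad \sum_{j\ne k}E|\langle u_k^\star,u_j\rangle|^m\le\mu^2\sum_{j,k}\operatorname{tr}(W_jW_k)=\mu^2.$$
Now (P), applied given $u_k^\star$, yields
$$\sum_kE|\xi_k(u_k^\star)|^m\le K^m(m^{m/2}\mu+m^m\mu^2)\le K^mm^{m/2}\mu.$$
This proves (1), including its second assertion, because the function $\xi_k$ does not involve $u_k$.

The square root in (2) equals $|\sum_j\zeta_j|$, where $\zeta_j=\big(1\{k\ne j\}\,W_k^{1/2}u_j\otimes v_{kj}\big)_{k\le N}$. These vectors are independent and centred, with $|\zeta_j|\le|W^{1/2}u_j|$. Hence $\sum_jE|\zeta_j|^2\le1$ and $\sum_jE|\zeta_j|^m\le\mu$. By (P), the norm in (2) is at most $K(\sqrt m+m\mu^{1/m})\le K\sqrt m$.

For (3), replace $v_{kj}$ by $\frac12(v_{kj}+v_{jk})1\{j<k\}$. This halves the sum and turns its terms into martingale differences. Then (P), (1) and (2) give the bound $K(m+m^2\delta^{1/4})\le Km$. ∎

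### A.2 The effect of ranking and studentizing

Rescale $C$ so that $\sigma=1$. Then $\tau=\sqrt f\ge1$. Put $y_k=CY_k$, $\widehat y_k=C\widehat Y_k$ and
$$U=\sum_{j\ne k}\langle y_j,y_k\rangle,\qquad U^\varepsilon=\sum_{j\ne k}\varepsilon_j\varepsilon_k\langle y_j,y_k\rangle.$$
Write $\widehat\tau$ and $\widehat\tau^\varepsilon$ for the denominators of $Q$ and $Q^\varepsilon$.

**Lemma A.2.** *Let $\delta\ge\delta(C)$, $m\ge4$ and $m^4\delta\le1$. Then $|y_k|^2\le16\delta$, and each of*
$$\Delta_1=|C(\widehat p-p)|^2-\widehat\tau-U,\qquad \Delta_2=\widehat\tau/\tau-1,$$
$$\Delta_1^\varepsilon=|C\widehat p^{\,\varepsilon}|^2-\widehat\tau^\varepsilon-U^\varepsilon,\qquad \Delta_2^\varepsilon=\widehat\tau^\varepsilon/\tau-1$$
*has $L^m$ norm at most $Km^4\sqrt\delta$.*

*Proof.* Let $\eta=b^2/n^2$. By (2.1), each of $1/n$, $\eta$ and $\eta\tau/n$ is at most $\delta$.

*Step 1: an exact expansion.* Define
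$$A_i(x,\tilde x)=\frac1aC^{(i)}\Big(\frac1d\sum_{t=1}^dc(x_s-\tilde x_t)\Big)_{s\le d},\qquad \kappa_{ir}(x,\tilde x)=A_i(x,\tilde x)+A_r(\tilde x,x).$$
Then $|\kappa_{ir}|\le2b/a$. The definitions and $c(u)+c(-u)=1$ give
$$Cp=\frac12\sum_{i,r}\iint\kappa_{ir}\,d\mathbb P_i\,d\mathbb P_r,\qquad C\psi_i(x)+\frac1aC\mathbf 1_{ad}=\sum_r\int\kappa_{ir}(x,\cdot)\,d\mathbb P_r.$$
In particular, $|y_k|\le4\sqrt\eta$. The same identities hold for $\widehat p$ and $\widehat\psi_i$ with the empirical laws.

Let $D_k$ be the point mass at $X_k$ minus $\mathbb P_{i(k)}$, and set
$$h_{jk}=w_jw_k\iint\kappa_{i(j)i(k)}\,dD_j\,dD_k,\qquad e_k=\sum_jh_{jk},\qquad R=\frac12\sum_{j,k}h_{jk}.$$
Then $h_{jk}=h_{kj}$. For $j\ne k$, this vector is centred given either observation.

Bold letters denote matrices with one row per subject, and $\Pi$ is the $N\times N$ projection that averages within groups. Expanding the empirical laws around the $\mathbb P_i$ gives
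$$C(\widehat p-p)=\sum_ky_k+R,\qquad \widehat{\mathbf y}=(I-\Pi)(\mathbf y+\mathbf e).\tag{A.2}$$

We have $|h_{jk}|\le\bar h_{jk}:=8bw_jw_k/a$. Since $\sum_kw_k^2\le a/n$, it follows that $\sum_{j,k}\bar h_{jk}^2\le64\eta$ and $\sum_k\bar h_{kk}\le8\sqrt\eta$. Given $X_k$, the last form of (P) bounds the $L^m$ norm of any partial sum of the $h_{jk}$ over $j$ by $Km(\sum_j\bar h_{jk}^2)^{1/2}$. Apply Minkowski's inequality to $|\mathbf e|^2=\sum_k|e_k|^2$, and (P) once more to the martingale differences $\sum_{j\in J,\,j<k}h_{jk}$, $k\in J$. For every index set $J$ and all $m\ge2$, this gives
$$\|\mathbf e\|_m\le Km\sqrt\eta,\qquad \Big\|\sum_{j,k\in J,\ j\ne k}h_{jk}\Big\|_m+\|R\|_m\le Km^2\sqrt\eta.\tag{A.3}$$
This step does not use the normalization of $C$.

*Step 2: the cancellation.* Let $\gamma_{jk}=1/(n_i-1)$ if $j\ne k$ both lie in group $i$, and $\gamma_{jk}=0$ otherwise. Then $\|\gamma\|_{\rm op}=1$ and $\gamma_{jk}\le2/n$. Put $B(\mathbf u,\mathbf v)=\sum_{j,k}\gamma_{jk}\langle u_j,v_k\rangle$. Every array satisfies
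$$\operatorname{tr}\mathcal V(u)=|\mathbf u|^2-B(\mathbf u,\mathbf u).\tag{A.4}$$
Let $\mathbf z=\mathbf y+\mathbf e$. Since $\mathcal V$ ignores group means, (A.2) and (A.4) yield
$$\Delta_1=2\sum_k\langle y_k,R-e_k\rangle+|R|^2-|\mathbf e|^2+B(\mathbf z,\mathbf z).\tag{A.5}$$
The key identity is
$$R-e_k=R^{(k)}-\tfrac12h_{kk},\qquad R^{(k)}=\tfrac12\sum_{j,j'\ne k}h_{jj'}.$$
Thus the covariance estimator removes from $R$ all off-diagonal terms that depend on subject $k$. The diagonal terms contribute at most $\sum_k|y_k|\bar h_{kk}\le32\eta$.

For the rest we use the standard decoupling by a uniformly random subset $J\subset\{1,\dots,N\}$:
$$\sum_k\langle y_k,R^{(k)}\rangle=E_J\Big\langle\sum_{k\notin J}y_k,\ R_J\Big\rangle,\qquad R_J=4\sum_{j,j'\in J,\ j\ne j'}h_{jj'}+2\sum_{j\in J}h_{jj}.$$
Given $J$ and the observations in $J$, the terms $\langle y_k,R_J\rangle$ are independent, centred and bounded by $4\sqrt\eta\,|R_J|$. Their variances sum to at most $|R_J|^2$, because $\|CVC'\|_{\rm op}\le1$. By (P) and (A.3),
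$$\Big\|\sum_k\langle y_k,R^{(k)}\rangle\Big\|_m\le Km^3\sqrt\eta.$$

Next, Lemma A.1(3) gives $\|B(\mathbf y,\mathbf y)\|_m\le Km/n$, and $|B(\mathbf e,\mathbf e)|\le|\mathbf e|^2$. The columns of $\gamma$ have squared norm at most $2/n$, so (P) gives $\|\gamma\mathbf y\|_{2m}\le Km\sqrt{\tau/n}+Km\sqrt\eta$. Hence
$$\|B(\mathbf y,\mathbf e)\|_m\le\|\gamma\mathbf y\|_{2m}\|\mathbf e\|_{2m}\le Km^2\big(\sqrt{\eta\tau/n}+\eta\big).$$
Therefore $\|B(\mathbf z,\mathbf z)\|_m\le Km^2\sqrt\delta$. Together with (A.3) at order $2m$, this bounds all terms of (A.5).

*Step 3: the denominator.* By (P), $\big\||\mathbf y|^2-\tau\big\|_m\le Km(\sqrt{\eta\tau}+\eta)$. In particular, $\|\mathbf y\|_{2m}\le K\sqrt\tau$. The bound for $\Delta_2$ now follows from $\tau\ge1$ and
$$\big|\widehat\tau-|\mathbf y|^2\big|\le2|\mathbf y||\mathbf e|+|\mathbf e|^2+|B(\mathbf z,\mathbf z)|.$$

*Step 4: the bootstrap.* Let $H=\mathbf y\mathbf y'$ and $\widehat H=\widehat{\mathbf y}\widehat{\mathbf y}'$, and let $H^\circ$ be the off-diagonal part of $H$. Lemma A.1(3), with matrix-valued coefficients, gives
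$$\|H^\circ\|_m\le Km,\qquad \|\Pi H^\circ\|_m\le Km/\sqrt n.$$
Moreover,
$$|\Pi(H-H^\circ)|^2=\sum_kw_k|y_k|^4\le16\eta|\mathbf y|^2/n,\qquad \|\mathbf y\|_{\rm op}^2\le|H^\circ|+16\eta.$$
By (A.2), $|\widehat H-H|\le2\|\mathbf y\|_{\rm op}|\mathbf e|+|\mathbf e|^2+2|\Pi H|$. Consequently $\|\widehat H-H\|_m\le Km^2\sqrt\delta$.

Put $B^\varepsilon=\sum_{j,k}\gamma_{jk}\varepsilon_j\varepsilon_k\widehat H_{jk}$. By (A.4),
$$\widehat\tau^\varepsilon=|\widehat{\mathbf y}|^2-B^\varepsilon,\qquad \Delta_1^\varepsilon=\sum_{j\ne k}\varepsilon_j\varepsilon_k(\widehat H-H)_{jk}+B^\varepsilon.$$
The coefficient matrix of $B^\varepsilon$ has norm at most $\frac2n(|H^\circ|+|\widehat H-H|)$. Applying (H) given the data bounds both terms of $\Delta_1^\varepsilon$ by $Km^3\sqrt\delta$ in $L^m$. Finally, $(1-1/n)\widehat\tau\le|\widehat{\mathbf y}|^2\le\widehat\tau$, so Step 3 gives the bound for $\Delta_2^\varepsilon$. ∎

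### A.3 Gaussian replacement

Following Chernozhukov et al. (2013), we use the smooth maximum
$$\Lambda_\beta(u)=\beta^{-1}\log\sum_\ell e^{\beta u_\ell},\qquad 0\le\Lambda_\beta(u)-\max_\ell u_\ell\le\beta^{-1}\log q.$$
Its gradient is a probability vector $\pi(u)$ with the stability property
$$\pi_\ell(u+v)\le e^{2\beta|v|_\infty}\pi_\ell(u).\tag{A.6}$$
Call a $C^3$ function $\phi:\mathbb R^q\to[0,1]$ *$\beta$-regular* if its directional derivatives satisfy
$$|\partial_\xi^3\phi(u)|\le K\beta^3\sum_\ell\pi_\ell(u)|\xi_\ell|^3$$
for some probability vectors $\pi(u)$ obeying (A.6).

**Lemma A.3.** *Let $Y_k$ be any independent centred vectors with $|C_\ell Y_k|^2\le16\delta$ and $|\sum_k\operatorname{Cov}(C_\ell Y_k)|=1$ for all $\ell\le q$. Let $Z_k\sim N(0,\operatorname{Cov}Y_k)$ be independent, and put $U_\ell(Y)=\sum_{j\ne k}\langle C_\ell Y_j,C_\ell Y_k\rangle$.*

1. *If $q=1$, $\delta\le4^{-4}$ and $g\in\mathcal G$, then $|Eg(U(Y))-Eg(U(Z))|\le K\sqrt\delta$.*
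2. *If $m\ge\max\{4,\log(q/\delta)\}$, $m^4\delta\le1$ and $\phi$ is $\beta$-regular with $\beta\ge1$, then*
$$|E\phi(U(Y))-E\phi(U(Z))|\le K\beta^3m^2\sqrt\delta.$$

*Proof.* We use a randomized Lindeberg argument, an idea employed by Deng & Zhang (2020). Independently for each $k$, let $u_k$ equal $Y_k$ with probability $s$ and $Z_k$ otherwise. Write $U(u)=U^{(k)}+\xi_k(u_k)$, where $U^{(k)}$ omits subject $k$ and
$$\xi_{k\ell}(v)=2\sum_{j\ne k}\langle C_\ell v,C_\ell u_j\rangle.$$
With independent copies $Y_k^\star$ and $Z_k^\star$,
$$\frac d{ds}E\phi(U(u))=\sum_kE\big[\phi(U^{(k)}+\xi_k(Y_k^\star))-\phi(U^{(k)}+\xi_k(Z_k^\star))\big].$$
Expand at $U^{(k)}$. Since $\xi_k$ is linear and the first two moments agree, the terms of order at most two cancel. It remains to bound the sum of the third-order remainders, uniformly in $s$, for $v_k=Y_k^\star$ and for $v_k=Z_k^\star$.

In case (1), Lemma A.1 with $m=4$ gives
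$$\sum_kE|\xi_k(v_k)|^3\le\Big(\sum_kE\xi_k(v_k)^2\Big)^{1/2}\Big(\sum_kE\xi_k(v_k)^4\Big)^{1/2}\le K\sqrt\delta.$$

In case (2), put $\rho=2eK_1m\sqrt\delta$. We may assume $\beta\rho\le1$, since otherwise the claim is trivial. Let $\bar\xi_k=\max\{|\xi_k(v_k)|_\infty,|\xi_k(u_k)|_\infty\}$.

On $\{\bar\xi_k\le\rho\}$, the Taylor segment lies within $2\rho$ of $U(u)$ in the maximum norm. By (A.6), the remainder is at most $K\beta^3\rho\sum_\ell\pi_\ell(U(u))\,\xi_{k\ell}(v_k)^2$. The weights do not depend on $k$ or on $v_k$. By Lemma A.1(2), the total contribution is at most
$$K\beta^3\rho\,E\max_\ell\sum_kE[\xi_{k\ell}(v_k)^2\mid u]\le K\beta^3\rho\,q^{2/m}m\le K\beta^3\rho m.$$

On $\{\bar\xi_k>\rho\}$, the remainder is at most $K\beta^3\rho^3(\bar\xi_k/\rho)^m$. By Lemma A.1(1), $\sum_kE(\bar\xi_k/\rho)^m\le2qe^{-m}/\delta\le2$. Since $\rho\le1$, the claim follows. ∎

### A.4 Anti-concentration

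**Lemma A.4.** *Let $z$ be a standard normal vector and $\Gamma_\ell=z'A_\ell z-\operatorname{tr}A_\ell$, $\ell\le q$, where the $A_\ell$ are positive semidefinite with $|A_\ell|=1$. For $x\in\mathbb R^q$, $\omega>0$ and $m\ge\max\{4,\log q\}$,*
$$P(\Gamma\le x+\omega\mathbf 1)-P(\Gamma\le x)\le K(\omega m^3)^{1/5}+Kqe^{-m}.$$

*Proof.* We may assume $\omega m^3\le1$. Put $\lambda=(\omega^2m)^{1/5}$, so that
$$\omega m/\lambda^2=\sqrt{\lambda m}=(\omega m^3)^{1/5},\qquad \omega\le\lambda m.$$
After deleting repetitions among the polynomials $\Gamma_\ell-x_\ell$, their maximum $D$ is attained at an almost surely unique index $\ell^*$. The law of $D$ has no atoms, so we must bound $P(0<D<\omega)$.

*Large gradients.* Let $F=\Lambda_\beta(\Gamma-x)$ and $\vartheta(s)=\min\{\max\{s,0\},\omega\}$. Since $\Lambda_\beta$ is convex and $z\cdot\nabla\Gamma_\ell-\Delta\Gamma_\ell=2\Gamma_\ell$, we have $z\cdot\nabla F-\Delta F\le2\max_\ell|\Gamma_\ell|$. Gaussian integration by parts and (H) give
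$$E\big[1\{0<F<\omega\}|\nabla F|^2\big]=E\big[\vartheta(F)(z\cdot\nabla F-\Delta F)\big]\le K\omega m.$$
As $\beta\to\infty$, we have $F\to D$ and $\nabla F\to2A_{\ell^*}z$ almost surely. By Fatou's lemma,
$$P(0<D<\omega,\ |A_{\ell^*}z|\ge\lambda)\le K\omega m/\lambda^2.\tag{A.7}$$

*Small gradients.* Fix $\ell$ and diagonalize $A_\ell$, with eigenvalues $\lambda_j$. Put
$$s^2=\sum_{\lambda_j\le\lambda}\lambda_j^2,\qquad t=\sum_{\lambda_j>\lambda}\lambda_j,\qquad \mathcal E_\ell=\{\Gamma_\ell>x_\ell,\ |A_\ell z|<\lambda\}.$$
If $s^2\ge16m\lambda^2$, then (LM) gives $|A_\ell z|^2\ge s^2-2\lambda s\sqrt m\ge\lambda^2$ outside an event of probability $e^{-m}$. Hence $P(\mathcal E_\ell)\le e^{-m}$.

If $s^2<16m\lambda^2$, then (LM) gives, outside an event of probability $2e^{-m}$,
$$\Big|\Gamma_\ell+t-\sum_{\lambda_j>\lambda}\lambda_jz_j^2\Big|\le10\lambda m.\tag{A.8}$$
The sum in (A.8) lies between $0$ and $|A_\ell z|^2/\lambda$. There are two cases.

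- If $x_\ell+t\ge11\lambda m$, then (A.8) excludes $\mathcal E_\ell$. Hence $P(\mathcal E_\ell)\le2e^{-m}$.
- If $x_\ell+t<11\lambda m$, then (A.8) and $\Gamma_\ell\le x_\ell+\omega$ imply $|\Gamma_\ell+t|\le12\lambda m$. By (CW), $P(D\le\omega)\le2e^{-m}+K\sqrt{\lambda m}$.

If the last case occurs for some $\ell$, the lemma follows at once. Otherwise, add $\sum_\ell P(\mathcal E_\ell)\le2qe^{-m}$ to (A.7). ∎

## Appendix B: The Proofs

### Proof of Theorem 3.1

Rescale every hypothesis matrix so that $\sigma=1$. On $\{|\Delta_2|\le1/2\}$ we have $T=(U+\Delta_1)/(1+\Delta_2)$, and hence
$$|T-U|\le2|\Delta_1|+2|U||\Delta_2|.\tag{B.1}$$
The same holds for the bootstrap versions. The vectors $\varepsilon_kY_k$ have the same covariances and norm bounds as the $Y_k$. Lemmas A.1 and A.3 therefore apply to both $U$ and $U^\varepsilon$.

Write $Z=\sum_kZ_k$ and $W_k=\operatorname{Cov}(y_k)$. Then
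$$T^0-U(Z)=\sum_k\big(|CZ_k|^2-\operatorname{tr}W_k\big)$$
has variance $2\sum_k|W_k|^2$. The $W_k$ are positive semidefinite and constant within groups, so $1=|\sum_kW_k|^2\ge n\sum_k|W_k|^2$. By (H),
$$\|T^0-U(Z)\|_m\le2m\sqrt\delta.\tag{B.2}$$

**Part (a).** We may assume $\delta\le4^{-4}$ and take $m=4$. By (B.1), Lemma A.1(3) and Lemma A.2,
$$E|g(T)-g(U)|\le2P(|\Delta_2|>\tfrac12)+2\|\Delta_1\|_2+2\|U\|_2\|\Delta_2\|_2\le K\sqrt\delta,$$
and likewise for $T^\varepsilon$ and $U^\varepsilon$. By Lemma A.3(1) and (B.2), both $Eg(U)$ and $Eg(U^\varepsilon)$ lie within $K\sqrt\delta$ of $Eg(T^0)$.

It remains to bound the variance of $\Phi=E^*g(U^\varepsilon)$. Let $\Phi_k$ be the same quantity with $y_k$ replaced by zero. In a Taylor expansion, the linear term vanishes on averaging over $\varepsilon_k$. Hence $|\Phi-\Phi_k|\le2\sum_{j\ne k}\langle y_j,y_k\rangle^2$. The Efron–Stein inequality and Lemma A.1(1), with $v_{kj}$ the $j$th unit vector, give
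$$\operatorname{Var}\Phi\le\sum_kE(\Phi-\Phi_k)^2\le4\sum_kE\Big(\sum_{j\ne k}\langle y_j,y_k\rangle^2\Big)^2\le K\delta.$$

**Part (b).** Each $T_\ell$ is an increasing affine function of $Q_\ell$, with the same function for all three versions. It therefore suffices to treat the vectors $T,T^\varepsilon,T^0$. Put
$$t=\delta^{1/34},\qquad m=\log(2q/\delta),\qquad \omega=m^2t^5,\qquad \beta=m/\omega.$$
We may assume that $mt$ is below a small absolute constant. Then $m\ge4$, $m^4\delta\le1$ and $\beta\ge1$. Moreover,
$$\beta^3m^2\sqrt\delta\le t^2,\qquad (\omega m^3)^{1/5}=mt,\qquad m^5\sqrt\delta/\omega=m^3t^{12}.$$

A variable exceeds $e$ times its $L^m$ norm with probability at most $e^{-m}$. Combine this with Lemmas A.1(3) and A.2, (B.1), (B.2) and a union bound. Outside an event of probability $K\delta$,
$$\max\big\{|T-U|_\infty,\ |T^\varepsilon-U^\varepsilon|_\infty,\ |T^0-U(Z)|_\infty\big\}\le Km^5\sqrt\delta\le\omega.\tag{B.3}$$

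Fix a smooth function $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $(-\infty,1]$ and $\chi=0$ on $[2,\infty)$. Let $\phi_x(u)=\chi(\Lambda_\beta(u-x)/\omega)$. Then
$$1\{u\le x\}\le\phi_x(u)\le1\{u\le x+2\omega\mathbf 1\}.$$
The $j$th derivative of $\Lambda_\beta$ in direction $\xi$ is $\beta^{j-1}$ times the $j$th cumulant of the values $\xi_\ell$ under the weights $\pi_\ell$. Since $1/\omega\le\beta$, the chain rule and Hölder's inequality give
$$|\partial_\xi^j\phi_x(u)|\le K\beta^j\sum_\ell\pi_\ell(u-x)|\xi_\ell|^j,\qquad j=1,2,3.$$
Thus $\phi_x$ is $\beta$-regular. By the product rule, so is $\phi_x(u)\phi_x(\tilde u)$ on $\mathbb R^{2q}$, with weights $\frac12(\pi(u-x),\pi(\tilde u-x))$.

Put $\mu_x=E\phi_x(U(Z))$ and $\Phi_x=E^*\phi_x(U^\varepsilon)$. Lemma A.3(2) gives
$$|E\phi_x(U)-\mu_x|+|E\Phi_x-\mu_x|\le Kt^2.$$
We now use Hoeffding's (1952) device of a second, independent set of signs $\tilde\varepsilon_k$. The two halves of $(\varepsilon_kY_k,\tilde\varepsilon_kY_k)$ are uncorrelated, so its Gaussian counterpart consists of two independent copies of $Z_k$. Since $E\Phi_x^2=E[\phi_x(U^\varepsilon)\phi_x(U^{\tilde\varepsilon})]$, Lemma A.3(2) with $2q$ statistics gives $|E\Phi_x^2-\mu_x^2|\le Kt^2$. Hence $E|\Phi_x-\mu_x|\le Kt$ for every $x$.

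On the event (B.3),
$$\phi_{x-3\omega\mathbf 1}(U)\le1\{T\le x\}\le\phi_{x+\omega\mathbf 1}(U),$$
and likewise for the bootstrap versions. Apply Lemma A.4 to $T^0$, with $A_\ell=V^{1/2}C_\ell'C_\ell V^{1/2}$. Together with (B.3), it shows that $\mu_{x-3\omega\mathbf 1}$ and $\mu_{x+\omega\mathbf 1}$ both lie within $Kmt$ of $P(T^0\le x)$. Taking expectations and conditional expectations in the last display proves (b). ∎

### Proof of Corollaries 3.2–3.4

We begin with Corollary 3.4. The bound of Theorem 3.1(b) tends to zero, and the distribution function $\Psi$ of $\max_\ell Q_\ell^0$ is continuous. Fix an integer $J$ and apply the theorem at points $x_j\mathbf 1$ with $\Psi(x_j)=j/J$, $0<j<J$. By monotonicity, both distribution functions in the corollary are uniformly within $1/J+o_P(1)$ of $\Psi$. Letting $J\to\infty$ proves the first claim.

For any small $\gamma>0$, the critical value therefore lies between the $(1-\alpha\pm\gamma)$-quantiles of $\Psi$ with probability tending to one. Hence $P(\max_\ell Q_\ell\le c^\varepsilon(\alpha))\to1-\alpha$. By Lemma A.2 with $m=\log(2q/\delta)$ and a union bound, all denominators are positive with probability tending to one. The coverage statement follows. Corollary 3.3 is the case $q=1$ combined with (3.2).

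For Corollary 3.2, fix $v\in\mathbb R^{ad}$ and take $C=v'$. If $v'V_\infty v>0$, then $\delta(C)=O(1/n)$. The conditional law of $Q^\varepsilon$ thus tends to $\chi_1^2$, and $\widehat\tau^\varepsilon/\tau\to1$ by Lemma A.2. The conditional law of $\sqrt n\,v'\widehat p^{\,\varepsilon}$ is symmetric, so it tends to $N(0,v'V_\infty v)$ in probability.

If $v'V_\infty v=0$, then (A.2) and (A.3) give
$$E(v'\widehat p^{\,\varepsilon})^2=E|\widehat{\mathbf y}|^2\le2v'Vv+Kb^2/n^2=o(1/n).$$
The Cramér–Wold device completes the proof. ∎

### Proof of Theorem 4.1

The upper bound in (a) follows from Theorem 3.1(a), (3.2) and $\mathcal R\le2$.

For the lower bounds, let $v=((-1)^s)_{s\le d}$ and $u=|P_dv|^2\in[d-1,d]$. Suppose that all groups have the same law on $\{-1,1\}^d$, with mean zero and covariance matrix $\Sigma_\rho=(1-\rho)I_d+\rho vv'$ for some $\rho\in[0,1]$. Then $p=\frac12\mathbf 1$, and $F_{is}(x)=\frac12+\frac x4$ for $x=\pm1$. It follows that
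$$MVM=\frac1{16n}\,M_A\otimes P_d\Sigma_\rho P_d.\tag{B.4}$$
Its trace is at least $\operatorname{rank}(M)/(16n)$, and $\operatorname{rank}M\ge d/2$. Such a model therefore belongs to $\mathcal P$.

**Parts (a) and (b).** Here the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $a$. With probability $\pi\le1/2$, let an observation be uniform on $\{v,-v\}$. Otherwise, let it be uniform on $\{-1,1\}^d$. Its covariance matrix is $\Sigma_\pi$. Put
$$r=\operatorname{rank}M_A,\qquad \theta=\frac{\pi u}{(1-\pi)(d-1)+\pi u}.$$
Then $d\theta/d\pi\asymp1$ and $\theta\asymp\pi$. By (B.4), $Q^0$ is a weighted sum of independent $\chi_1^2$ variables. Its weights are
$$\lambda_2=\frac{1-\theta}{r(d-1)},\qquad \lambda_1=\lambda_2+\frac\theta r,$$
with multiplicities $r(d-2)$ and $r$. Summing their squares gives
$$\frac1f=\frac1r\Big(\theta^2+\frac{1-\theta^2}{d-1}\Big).$$

Let $L\ge1$ be chosen below, assume $n\ge4L^2$, and set
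$$\pi_0=\max\Big\{\frac1{4\sqrt d},\frac{L^2}n\Big\},\qquad \gamma=(n\pi_0)^{-1/2},\qquad \pi_1=\pi_0(1+L\gamma).$$
Then $\gamma=\min\{2(d/n^2)^{1/4},1/L\}$ and $\pi_1\le2\pi_0\le1/2$. For $\pi\in[\pi_0,\pi_1]$, with constants independent of $L$,
$$f\asymp\pi_0^{-2},\qquad \tau\asymp d/n,\qquad \sigma\asymp\pi_0d/n,\qquad \delta(M)\lesssim n^{-1}+\gamma^2+\gamma^4\lesssim\gamma^2.$$

Let $s$ be the minimum of $\sqrt f/4$ on this interval, so that $s\lambda_1\le1/4$ and $s\asymp1/\pi_0$. Define
$$\varphi(\theta)=-\log|Ee^{\mathrm isQ^0}|=\frac r4\big[\log(1+4s^2\lambda_1^2)+(d-2)\log(1+4s^2\lambda_2^2)\big].$$
Then $0\le\varphi\le s^2/f\le1$. The function $\lambda/(1+4s^2\lambda^2)$ has derivative at least $12/25$ for $0\le s\lambda\le1/4$. Hence
$$\varphi'(\theta)=2s^2\,\frac{d-2}{d-1}\Big[\frac{\lambda_1}{1+4s^2\lambda_1^2}-\frac{\lambda_2}{1+4s^2\lambda_2^2}\Big]\gtrsim s^2\theta\gtrsim\frac1{\pi_0}.$$
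Thus the values of $Ee^{\mathrm is(Q^0-1)}$ at $\pi_0$ and $\pi_1$ differ by $\gtrsim L\gamma$.

Put $h(x)=e^{\mathrm ix}\chi(\sqrt\gamma\,|x|)$, with $\chi$ as in the proof of Theorem 3.1. By Chebyshev's inequality, replacing $e^{\mathrm ix}$ by $h(x)$ changes each of the two expectations by at most $\gamma$. The real and imaginary parts of $x\mapsto h(sx/\sqrt f)$ belong to $K\mathcal G$. By Theorem 3.1(a), replacing $Q^0$ by $Q$ changes the expectations by a further amount $\lesssim\gamma$. For sufficiently large $L=L(a)$, the numbers $\mu_j=E_{\pi_j}h(s(Q-1))$ therefore satisfy
$$|\mu_0-\mu_1|\ge\gamma.$$

The Kullback–Leibler divergence between the two laws of the sample is at most that between the laws of the unobserved mixture labels. It is thus at most
$$\frac{an(\pi_1-\pi_0)^2}{\pi_0(1-\pi_0)}\le2aL^2.$$
We use the inequality $\int\min(dP_0,dP_1)\ge\frac12e^{-\mathrm{KL}}$ (Tsybakov, 2009, Lemma 2.6). With the triangle inequality, it shows that every statistic $\widehat\mu$ satisfies
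$$\max_{j=0,1}E_{\pi_j}|\widehat\mu-\mu_j|\ge\tfrac14\gamma e^{-2aL^2}.$$
Taking $\widehat\mu=\int h(s(x-1))\,\widehat L(dx)$ gives $\mathcal R(\widehat L)\gtrsim\gamma$, which proves (a).

The total variation of $h$ is at most $K\gamma^{-1/2}$. Integration by parts therefore shows that the minimax Kolmogorov risk is $\gtrsim\gamma^{3/2}$, which proves (b).

**Part (c).** Fix $\kappa>1$, and put $\pi=\kappa/n$ and $\theta=\pi/(1-\pi)$. With probability $\pi$, let an observation equal $v$. Otherwise, let its coordinates be independent signs with means $-\theta v_s$. This law has mean zero and covariance matrix $\Sigma_\theta$, so the model belongs to $\mathcal P$.

We condition on the event that no subject comes from the first mixture component. Its probability tends to $e^{-\kappa}$. Under this conditioning, $X_k=-\theta v+\zeta_k$, where all coordinates of the $\zeta_k$ are independent, centred and bounded by $2$, with variance $1-\theta^2$.

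For data in $\{-1,1\}$, we have $\widehat F_{1s}(x)=\frac12+\frac14(x-\bar X_s)$ at $x=\pm1$. Hence
$$P_d\widehat p=\tfrac14P_d\bar X,\qquad \widehat Y_k=\frac1{4n}P_d(X_k-\bar X).$$
Put $\varsigma=(1-\theta^2)(d-1)$ and $H_{jk}=\zeta_j'P_d\zeta_k/\varsigma$. The entries of $H-I_n$ on and above the diagonal are centred and uncorrelated, with variances $O(1/d)$. For every symmetric matrix $A$ that is independent of $H$ and satisfies $|A|\le n$, it follows that
$$\operatorname{tr}(AH)=\operatorname{tr}A+O_P(n/\sqrt d)=\operatorname{tr}A+o_P(1).$$

Multiply all numerators and denominators by $16n^2/\varsigma$. The numerator of $Q$ becomes
$$\mathbf 1'H\mathbf 1+\frac{n^2\theta^2u}{\varsigma}-\frac{2n\theta}{\varsigma}\sum_kv'P_d\zeta_k=n+\kappa^2+o_P(1),$$
since the last term has variance $O(n/d)$. The denominator becomes $\frac n{n-1}\operatorname{tr}(P_nH)=n+o_P(1)$.

For $Q^\varepsilon$, the numerator becomes $S=\varepsilon'P_nHP_n\varepsilon\le n+o_P(1)$. The denominator becomes
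$$\frac n{n-1}\operatorname{tr}(P_nH)-\frac S{n-1}\ge n-1+o_P(1).$$
Consequently,
$$n(Q-1)=\kappa^2+o_P(1),\qquad n(Q^\varepsilon-1)\le1+o_P(1).$$
Since $1<\kappa<\kappa^2$, we have $c^\varepsilon(\alpha)\le1+\kappa/n<Q$ with conditional probability tending to one. The limit inferior of the size is therefore at least $e^{-\kappa}$. Letting $\kappa\downarrow1$ proves (c). ∎
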